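# On the Noise Laws under Which Stochastic MGDA Converges: Two Objectives and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (NeurIPS 2022) showed that the multiple gradient descent algorithm (MGDA) can miss the Pareto set when its gradients are stochastic. Their example uses specially designed noise, which leaves open whether well-behaved noise is safe. We study this question for additive, mean-zero noise with a bounded joint density and finite moments of all orders, with $m$ objectives in dimension $d\ge m+2$. Firstly, we give a necessary and sufficient condition on the noise law for stochastic MGDA, with Robbins–Monro step sizes, to converge on all smooth strongly convex problems. Then we prove that for $m\ge3$ no such noise law meets the condition. Each one, including independent isotropic Gaussian noise of arbitrarily small variance, has a smooth strongly convex problem on which the iterates stay away from the Pareto set forever with high probability. Finally, we show that two objectives are an exception: under nondegenerate Gaussian noise, the unmodified method converges on all these problems exactly when the two noise vectors are exchangeable.

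## 1 Introduction

Models trained for several tasks must reconcile gradients that point in different directions. MGDA [2, 3, 4] does this by moving against the shortest vector in their convex hull. With exact gradients, a small step then improves every objective unless the current point is Pareto critical.

With stochastic gradients this direction is biased [5]. Zhou et al. [1] showed that the bias can prevent convergence of MGDA, PCGrad and CAGrad. Their example has two quadratic objectives whose noises lie along different lines. They also simulated a failure under Gaussian noise with two different covariances, and suggested that the problem is not special to their construction. Existing remedies include averaging the weights [1], tracking the gradients [6], sampling twice [7], and growing the batch [5, 8].

One counterexample does not say when such remedies are needed. Its cause could be anisotropy, unequal noise across tasks, or large variance. We therefore reverse the quantifiers: the noise law is given first, and we ask whether any problem defeats MGDA under that law. For the additive noise described in the abstract and $d\ge m+2$, this determines how far the non-convergence theorem of [1] extends for MGDA. Our contributions are as follows.

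We identify the property of the noise that decides the question. Call the noise *balanced* if the expected MGDA direction vanishes whenever one fixed convex combination of the true gradients vanishes. Under balanced noise, the method minimizes the corresponding scalarization. Under unbalanced noise, we construct a smooth strongly convex problem on which it is trapped away from the Pareto set.

We then prove that no noise in our class is balanced when $m\ge3$. The noises of different objectives may have any dependence allowed by a bounded joint density. The obstruction comes from the vertices of the weight simplex, so no symmetry of the noise removes it.

Finally, we show that the restriction $m\ge3$ is necessary. For two objectives we give a simple sufficient symmetry and classify all nondegenerate Gaussian laws. For any $m$, making the weight set centrally symmetric restores convergence under i.i.d. Gaussian noise, although the weights still depend only on the current stochastic gradients.

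## 2 Preliminaries

### 2.1 Basic Concepts

Let $F=(f^1,\dots,f^m)$ be objectives on $\mathbb R^d$, with $d\ge m\ge2$ throughout. The columns of $\nabla F(x)\in\mathbb R^{d\times m}$ are their gradients. Norms are Euclidean for vectors and Frobenius for matrices. We write $S_m$ for the probability simplex, $\mathbf 1$ for the all-ones vector, $\mathbf 1_i$ for the $i$-th basis vector of $\mathbb R^m$, and $u=\mathbf 1/m$.

For $G\in\mathbb R^{d\times m}$, let $M(G)$ be the shortest vector in $\operatorname{conv}G=\{G\lambda:\lambda\in S_m\}$. It is the unique point of this set satisfying
$$\langle M(G),G\lambda\rangle\ge\|M(G)\|^2\qquad\text{for all }\lambda\in S_m.\tag{1}$$
Pareto criticality is measured by $\nu(x)=\|M(\nabla F(x))\|$.

We call $F$ *smooth strongly convex* if every $f^i$ is strongly convex and has an $L$-Lipschitz gradient for some $L$. Its Pareto set is then $\{\nu=0\}$. A point with $\nu(x)\ge\gamma$ is at distance at least $\gamma/L$ from this set. By (1), the point $x-M(\nabla F(x))/L$ improves on it by at least $\gamma^2/(2L)$ in every objective. A lower bound on $\nu$ therefore excludes both notions of convergence in [1, Definition 3].

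### 2.2 Stochastic MGDA

Given deterministic step sizes $\eta_k\ge0$, the method is
$$x_{k+1}=x_k-\eta_kM(\nabla F(x_k)+\Xi_k),\tag{2}$$
where the $\Xi_k$ are independent copies of a random matrix $\Xi=(\xi^1,\dots,\xi^m)$. The counterexample and the Gaussian simulation in [1] also use additive noise.

**Assumption 1.** *The matrix $\Xi$ has mean zero, a bounded density on $\mathbb R^{d\times m}$, and finite moments of all orders.*

This includes every centered nondegenerate Gaussian law, as well as independent centered uniform or Laplace entries. It is preserved by rescaling and by averaging over a batch of fixed size.

## 3 General Framework for the Expected Direction

The drift of (2) is $-v(\nabla F(x))$, where
$$v(J)=\mathbb E\,M(J+\Xi).$$
This map has a convex structure when the same vector is added to all gradients.

**Lemma 1.** *Under Assumption 1, there is a continuous function $\mu>0$ on $\mathbb R^{d\times m}$, with $\mu(J+y\mathbf 1^\top)=\mu(J)$ for all $y$, such that $y\mapsto v(J+y\mathbf 1^\top)$ is the gradient of a $\mu(J)$-strongly convex function.*

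Hence every $J$ has a unique *center* $c(J)\in\mathbb R^d$ satisfying $v(J-c(J)\mathbf 1^\top)=0$. Uniqueness and strong convexity give
$$c(J+y\mathbf 1^\top)=c(J)+y,\qquad \langle c(J),v(J)\rangle\ge\mu(J)\|c(J)\|^2.\tag{3}$$
The map $M$ is not Lipschitz [10], but averaging over the noise makes it differentiable.

**Lemma 2.** *Let Assumption 1 hold and $d\ge m+2$. Then $v$ and $c$ are differentiable everywhere. If $v(J_0)=0$, then $Dv(J_0)=P\,Dc(J_0)$ for a symmetric positive definite $d\times d$ matrix $P$.*

**Definition 1 (Balanced noise).** *The noise is balanced at $w\in S_m$ if $v(J)=0$ whenever $Jw=0$. It is balanced if this holds for some $w$.*

***Remark.*** Balance at $w$ is equivalent to $c(J)=Jw$ for all $J$. It concerns only where the expected direction vanishes, and it does not require that direction to be unbiased.

## 4 The Non-convergence of Stochastic MGDA for Three or More Objectives

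We prove failure in the following form.

**Definition 2 (Trap).** *The noise admits a trap if there are a smooth strongly convex $F$, a nonempty open set $O$, and constants $\gamma,C>0$ such that, for all $x_1\in O$ and all step sizes,*
$$\mathbb P\big(\nu(x_k)\ge\gamma\text{ for every }k\ge1\big)\ \ge\ 1-C\sum_k\eta_k^3.$$

**Theorem 1.** *Let $m\ge3$ and $d\ge m+2$. Every noise satisfying Assumption 1 admits a trap.*

The theorem follows from two propositions, proved in Appendices B and C.

**Proposition 1.** *If $d\ge m\ge3$, no noise satisfying Assumption 1 is balanced.*

**Proposition 2.** *If $m\ge2$ and $d\ge m+2$, every unbalanced noise satisfying Assumption 1 admits a trap.*

**Why balance is impossible.** Suppose the noise is balanced at $w$. Large gradients can confine the MGDA weights to any chosen chord of the simplex through $w$, and the expected direction must vanish for each chord. When the chord rotates past a vertex, its endpoint turns a corner. This forces an additional identity for that vertex. Integrating these identities and adding them with weights $w_i$ gives a strictly positive quantity equal to zero. For $m=2$ the chord cannot rotate, so the argument does not apply.

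**How the trap is built.** If some center lies outside $\operatorname{conv}J$, quadratic objectives have a stable equilibrium outside the Pareto set. Otherwise every equilibrium of the drift is Pareto critical, but the barycentric coordinates of the center vary with $J$. We use this variation as feedback to sustain an oscillation that avoids the Pareto set.

Rescaling extends a trap to prescribed step sizes and batch sizes.

**Corollary 1.** *Suppose $\Xi$ admits a trap.*

*(a) For any step sizes with $\sum_k\eta_k^3<\infty$, including $\eta_k=\eta_1/\sqrt k$, and any $\epsilon>0$, some smooth strongly convex problem and starting point give $\inf_k\nu(x_k)\ge\gamma$ with probability at least $1-\epsilon$.*

*(b) If $\Xi$ is centered Gaussian, the noise of a batch of size $b$ admits a trap with floor $\gamma/\sqrt b$. The constant $C$ and the smoothness and strong convexity constants do not depend on $b$.*

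**Comparison with existing results.** Theorem 1 of [1] treats one noise law. Liu and Vicente [5] observed bias numerically under isotropic Gaussian noise, and Fernando et al. [6] observed failures on a nonconvex example with Gaussian noise. Bias alone does not imply failure, as Section 5 shows.

On the upper-bound side, Chen [8, Theorem 1] bounds the weighted average of $\mathbb E\nu(x_k)^2$ for mini-batch MGDA by an optimization term plus $(4+2m)\sigma^2/b$, where $\sigma^2$ bounds the per-sample variance. For $m\ge3$ and $d\ge m+2$, Corollary 1(b) gives a floor of the same order in $b$ for *every* fixed nondegenerate Gaussian covariance.

Boudou et al. [9] proved that only positively affine aggregation preserves monotonicity of gradient fields. Loss of monotonicity does not decide convergence to the Pareto set, since exact MGDA is non-affine and converges. Cycling is also known in differentiable games and min-max problems [12, 15], which have different dynamics and solution concepts.

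## 5 Convergence under Balanced Noise

Balance at $w$ makes $f_w=\sum_iw_if^i$ a Lyapunov function for the drift.

**Theorem 2.** *Let Assumption 1 hold, let the noise be balanced at $w$, and put $\sigma^2=\mathbb E\|\Xi w\|^2$. Suppose all objectives have $L$-Lipschitz gradients.*

*(a) **(Strongly convex.)** If the objectives are strongly convex, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then $x_k$ converges almost surely to the minimizer of $f_w$.*

*(b) **(Non-convex.)** If the objectives are bounded below and $\|\nabla f^i\|\le H$ for all $i$, then*
$$\sum_{k=1}^n\eta_k\,\mathbb E\nu(x_k)^2\le\frac1{\mu_H}\Big(f_w(x_1)-\inf f_w+\frac L2(H^2+\sigma^2)\sum_{k=1}^n\eta_k^2\Big),$$
*where $\mu_H>0$ depends only on $H$ and the noise law.*

With $\eta_k=n^{-1/2}$, part (b) gives $\mathbb E\nu=O(n^{-1/4})$ at a uniformly random iterate. This is the order obtained in [1] by averaging the weights. Balanced noise does exist for two objectives.

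**Theorem 3.** *Let $m=2$ and let Assumption 1 hold.*

*(a) If $(\xi^1,\xi^2)$ and $(-\xi^2,-\xi^1)$ have the same law, the noise is balanced at $(\frac12,\frac12)$.*

*(b) Suppose $\Xi$ is Gaussian, and put $\Sigma_{ij}=\mathbb E\,\xi^i(\xi^j)^\top$. The noise is balanced if and only if $\Sigma_{11}=\Sigma_{22}$ and $\Sigma_{12}=\Sigma_{21}$, that is, if and only if $\xi^1,\xi^2$ are exchangeable.*

Combining Propositions 1 and 2, Corollary 1(a), and Theorems 2(a) and 3(b) gives the classification.

**Corollary 2.** *Let Assumption 1 hold and $d\ge m+2$. Fix step sizes with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Then $\nu(x_k)\to0$ almost surely for every smooth strongly convex problem and every starting point if and only if the noise is balanced. This requires $m=2$. For Gaussian noise, it holds exactly when $m=2$ and the two noise vectors are exchangeable.*

**The role of the simplex.** A segment is centrally symmetric, while a higher-dimensional simplex is not. Let $\mathcal W=\operatorname{conv}(S_m\cup(2u-S_m))$, and let $M_{\mathcal W}(G)$ be the shortest vector in $\{G\lambda:\lambda\in\mathcal W\}$. This vector still satisfies (1), so it conflicts with no sampled gradient. Its weights can be negative, which [1, Assumption 1] excludes.

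**Proposition 3.** *Let $d\ge m\ge2$, and let the columns of $\Xi$ be i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. If $M_{\mathcal W}$ replaces $M$ in (2), both parts of Theorem 2 hold with $w=u$.*

***Remark.*** The symmetry arguments for Theorem 3(a) and Proposition 3 are in the spirit of the analysis of gradient clipping under symmetric noise in [13].

## 6 Conclusions

For additive noise satisfying Assumption 1 and $d\ge m+2$, the non-convergence of stochastic MGDA found in [1] extends to every noise law once there are three objectives. For two objectives it extends exactly to the unbalanced laws. Instantaneous weights alone do not explain the failure, because the convergent methods in Section 5 also use them.

**Limitations.** We do not treat PCGrad, CAGrad, discrete noise or state-dependent noise. The hard problem depends on the noise law, and the constants $\gamma$ and $\mu_H$ are not explicit and may be small. The results therefore do not predict the size of the error in a particular application. For two objectives and non-Gaussian noise, we give an exact criterion and a sufficient symmetry, but no explicit list of balanced laws.

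# Supplementary Materials

Appendix A proves the lemmas of Section 3. Appendices B and C prove the results of Section 4, and Appendix D those of Section 5. The letter $C$ denotes a finite constant that may change between occurrences.

## A Proofs for the General Framework

Let $T(G)=\{Ge:e\perp\mathbf 1\}$, and let $\Omega=\{G:\dim T(G)=m-1\}$ be the set of matrices with affinely independent columns. Let the columns of $U\in\mathbb R^{m\times(m-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. In the linear coordinates $(Gu,GU)$, membership in $\Omega$ means that $GU$ has full column rank. Since $d>m-1$, the set $\Omega$ is open and connected, and its complement has measure zero.

### A.1 Proof of Lemma 1

The map $y\mapsto M(G+y\mathbf 1^\top)$ is the gradient of $\frac12\operatorname{dist}(-y,\operatorname{conv}G)^2$, and its norm is at most $\|G\|+\|y\|$. Differentiating under the expectation shows that $y\mapsto v(J+y\mathbf 1^\top)$ is a gradient.

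Put $z=M(G)$ and $z'=M(G+y\mathbf 1^\top)$. By (1),
$$\langle z,z'-y-z\rangle\ge0,\qquad\langle z',z+y-z'\rangle\ge0.$$
Adding gives $\langle y,z'-z\rangle\ge\|z'-z\|^2$. Let $\Pi(G)$ be the orthogonal projector onto $T(G)^\perp$. Since $z'-z-y\in T(G)$, we have $\|z'-z\|\ge\|\Pi(G)y\|$. Therefore
$$\langle y,v(J+y\mathbf 1^\top)-v(J)\rangle\ge\mu(J)\|y\|^2,\qquad\mu(J):=\lambda_{\min}\big(\mathbb E\,\Pi(J+\Xi)\big).$$
A fixed $y\ne0$ lies in $T(J+\Xi)$ with probability zero, so $\mu(J)>0$. The projector is continuous on $\Omega$, so $\mu$ is continuous by dominated convergence. Adding $y\mathbf 1^\top$ to $J$ does not change $\mu$. The displayed inequality thus holds at every translate of $J$ with the same constant, which proves strong convexity. $\square$

### A.2 Proof of Lemma 2

Let $\omega(G)$ be the smallest singular value of $GU$. We first show that for $G\in\Omega$ and every $E$,
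$$\|M(G+E)-M(G)\|\le\Big(2+\frac{\|G+E\|}{\omega(G)}\Big)\|E\|.\tag{4}$$
Write $z=M(G)=G\lambda$, $z'=M(G+E)=(G+E)\lambda'$, and $e=\lambda'-\lambda$. By (1), $\langle z,Ge\rangle\ge0$ and $\langle z',Ge\rangle\le-\langle z',Ee\rangle$. Hence
$$\|Ge\|^2=\langle z'-z-E\lambda',Ge\rangle\le\|z'\|\|E\|\|e\|+\|E\|\|Ge\|.$$
Now (4) follows from $\|e\|\le\|Ge\|/\omega(G)$, $\|z'\|\le\|G+E\|$ and $\|z'-z\|\le\|Ge\|+\|E\|$.

Next we show that $(1+\|G\|)/\omega(G)$ is integrable for $G=J+\Xi$. We have
$$\omega(G)^{-2}\le\operatorname{tr}\big[(U^\top G^\top GU)^{-1}\big]=\sum_j\ell_j^{-2},$$
where $\ell_j$ is the distance from column $j$ of $GU$ to the span of the other columns. That span has codimension at least $d-m+2>2$. By Fubini's theorem, $\omega^{-2}$ is locally Lebesgue integrable. By homogeneity, its integral over the ball of radius $R$ is $CR^{dm-2}$. The bounded density and Cauchy–Schwarz then give
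$$\mathbb E\Big[\frac{1+\|G\|}{\omega(G)};\ n\le\|G\|<n+1\Big]\le C(n+2)^{dm/2}\,\mathbb P(\|G\|\ge n)^{1/2}.$$
This is summable in $n$ because all moments are finite.

By (4), $M$ is locally Lipschitz on $\Omega$. By Rademacher's theorem, it is differentiable at $J+\Xi$ almost surely. Dominated convergence, using (4), shows that $v$ is Fréchet differentiable at every $J$.

Now let $v(J_0)=0$, and define $Py=Dv(J_0)[y\mathbf 1^\top]$. By Lemma 1, $P$ is the Hessian of a strongly convex function, so it is symmetric positive definite. Put $y(E)=P^{-1}Dv(J_0)[E]$ and $J'=J_0+E-y(E)\mathbf 1^\top$. Then $v(J')=o(\|E\|)$, and (3) gives
$$\|c(J_0+E)-y(E)\|=\|c(J')\|\le\|v(J')\|/\mu(J')=o(\|E\|).$$
Thus $Dc(J_0)=P^{-1}Dv(J_0)$. Every matrix is a translate of such a $J_0$, so $c$ is differentiable everywhere by (3). $\square$

## B Proof of Proposition 1

Suppose the noise satisfies Assumption 1 and is balanced at $w$. Sections B.1 and B.2 apply to all $m\ge2$.

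### B.1 All Weights Are Positive

Suppose $w_j=0$, and fix a unit vector $n$. Let $J_R$ have column $j$ equal to $Rn$ and all other columns zero. Put $z_R=M(J_R+\Xi)$, so that $\mathbb Ez_R=0$ by balance. Let $z$ be the shortest vector in $\operatorname{conv}\{\xi^i:i\ne j\}$. Then $\|z_R\|\le\|z\|\le\|\Xi\|$.

By (1), $\langle z_R,Rn+\xi^j\rangle\ge0$, so $\liminf_{R\to\infty}\langle n,z_R\rangle\ge0$. If $\langle n,z\rangle>0$, then $z$ satisfies (1) for $J_R+\Xi$ once $R$ is large, and so $z_R=z$. Fatou's lemma gives $\mathbb E\max\{\langle n,z\rangle,0\}\le0$.

Taking $n$ to be each signed coordinate vector shows that $z=0$ almost surely. This is impossible, because the columns of $\Xi$ are almost surely linearly independent. Hence all $w_j>0$.

### B.2 Restriction to a Chord

Split $\Xi$ into its first $m-2$ rows $\Xi'$ and its last $d'=d-m+2\ge2$ rows $Z$. Put
$$s=Zw,\qquad\tau(D)=-\frac{\langle s,D\rangle}{\|D\|^2}\quad\text{for }D\in\mathbb R^{d'}\setminus\{0\}.$$
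For $0\ne e\perp\mathbf 1$, write $\{t:w+te\in S_m\}=[-\alpha(e),\beta(e)]$, where $\alpha(e),\beta(e)>0$. Let $[t]_{-\alpha}^{\beta}$ denote the projection of $t$ onto $[-\alpha,\beta]$.

**Lemma 3.** *For every such $e$ and every $a\in\mathbb R^{d'}$,*
$$\mathbb E\Big[[\tau(D)]_{-\alpha(e)}^{\beta(e)}\,D\Big]=0,\qquad\text{where }D=a+Ze.\tag{5}$$

*Proof.* Almost surely $D\ne0$, and the shortest vector in the segment $\{s+tD:-\alpha(e)\le t\le\beta(e)\}$ is
$$z^*=s+[\tau(D)]_{-\alpha(e)}^{\beta(e)}D.$$
Since $\mathbb Es=0$, it suffices to prove $\mathbb Ez^*=0$.

The vectors $w$ and $e$ are linearly independent. Choose $A\in\mathbb R^{d'\times m}$ with $Aw=0$ and $Ae=a$. If $m=2$, then $z^*=M(A+\Xi)$ and balance proves the claim.

For $m\ge3$, choose $B\in\mathbb R^{(m-2)\times m}$ with kernel $\operatorname{span}\{w,e\}$, and put
$$J_R=\begin{pmatrix}RB\\A\end{pmatrix},\qquad z_R=M(J_R+\Xi).$$
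Since $J_Rw=0$, we have $\mathbb Ez_R=0$ and $\|z_R\|\le\|\Xi w\|$.

Fix a realization of $\Xi$ and a point $\lambda=w+te$ with $-\alpha(e)<t<\beta(e)$. All entries of $\lambda$ are positive. The matrix $B$ is onto and $Bw=0$, so there is $e'\perp\mathbf 1$ with $Be'=-\Xi'\lambda$. For large $R$ we have $\lambda+e'/R\in S_m$, and
$$(J_R+\Xi)(\lambda+e'/R)\longrightarrow(0,\ s+tD).$$
Taking the infimum over $t$ gives $\limsup_R\|z_R\|\le\|z^*\|$.

Let $\lambda_R$ be optimal weights for $J_R+\Xi$. The vectors $RB\lambda_R$ stay bounded. Every limit point of $\lambda_R$ therefore lies in $S_m\cap\ker B$, which is the chord through $w$ in direction $e$. Every limit point of the lower block of $z_R$ then lies in the segment above and has norm at most $\|z^*\|$. So that block converges to $z^*$, and dominated convergence gives $\mathbb Ez^*=0$. $\square$

### B.3 Rotating the Chord past a Vertex

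Now let $m\ge3$. Fix $i$, and choose $j,l$ so that $i,j,l$ are distinct. Put
$$e_\varepsilon=\mathbf 1_i-w+\varepsilon(\mathbf 1_j-\mathbf 1_l),\qquad D_\varepsilon=a+Ze_\varepsilon.$$
For small $|\varepsilon|$, only entry $i$ of $e_\varepsilon$ is positive. Hence $\alpha(e_\varepsilon)=\alpha:=w_i/(1-w_i)$, while
$$\beta(e_\varepsilon)=\begin{cases}w_l/(w_l+\varepsilon),&\varepsilon\ge0,\\ w_j/(w_j-\varepsilon),&\varepsilon\le0.\end{cases}$$
At $\varepsilon=0$ this function equals $1$. Its right derivative is $-1/w_l$ and its left derivative is $1/w_j$.

We claim that for almost every $a$, the function
$$\Phi(\varepsilon,\beta)=\mathbb E\big[[\tau(D_\varepsilon)]_{-\alpha}^{\beta}D_\varepsilon\big]$$
is differentiable at $(0,1)$, with differentiation allowed under the expectation.

The pair $(s,Ze_0)$ has a density. So almost surely $D_0\ne0$ and $\tau(D_0)\notin\{-\alpha,1\}$, and the integrand is differentiable at $(0,1)$. For domination, we use the following bound, valid for $0<\beta\le2$:
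$$\big\|[\tau(D')]_{-\alpha}^{\beta}D'-[\tau(D)]_{-\alpha}^{1}D\big\|\le C\Big(1+\frac{\|s\|}{\|D\|}\Big)\|D'-D\|+|\beta-1|\,\|D\|.$$
If $\|D'-D\|\ge\|D\|/2$, it holds because the projected coefficients are bounded. Otherwise it follows from
$$|\tau(D')-\tau(D)|\le\frac{\|s\|\|D'-D\|}{\|D\|\|D'\|}\le\frac{2\|s\|\|D'-D\|}{\|D\|^2}.$$
Since $\|s\|\le\|Z\|$ and $\|D_\varepsilon-D_0\|\le2|\varepsilon|\|Z\|$, it remains to check that $\mathbb E[\|Z\|^2/\|a+Ze_0\|]<\infty$. As $d'\ge2$, the integral of $\|a+y\|^{-1}$ over $a$ in a fixed ball is bounded uniformly in $y$. Fubini's theorem gives finiteness for almost every $a$, proving the claim.

By (5), $\Phi(\varepsilon,\beta(e_\varepsilon))=0$ for all small $|\varepsilon|$. Taking both one-sided derivatives gives, at $(0,1)$,
$$\partial_\varepsilon\Phi-\partial_\beta\Phi/w_l=0=\partial_\varepsilon\Phi+\partial_\beta\Phi/w_j.$$
Therefore $\partial_\beta\Phi=\mathbb E[D_0;\ \tau(D_0)>1]=0$.

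The condition $\tau(D)>1$ says that $D$ lies in the open ball $\mathcal B_s$ with center $-s/2$ and radius $\|s\|/2$. With $\Delta_i=Z(\mathbf 1_i-w)$, we have proved
$$\mathbb E\big[a+\Delta_i;\ a+\Delta_i\in\mathcal B_s\big]=0\qquad\text{for every }i\text{ and almost every }a.\tag{6}$$

### B.4 Summing over the Vertices

Take the inner product of (6) with $a$, integrate over $a\in\mathbb R^{d'}$, and substitute $D=a+\Delta_i$. This gives
$$\mathbb E\int_{\mathcal B_s}\big(\|D\|^2-\langle\Delta_i,D\rangle\big)\,dD=0.$$
Fubini's theorem applies because the inner integral of the absolute value is at most $C\|Z\|^{d'+2}$.

Multiply by $w_i$ and sum over $i$. Since $\sum_iw_i\Delta_i=0$, we obtain
$$\mathbb E\int_{\mathcal B_s}\|D\|^2\,dD=0.$$
Thus $s=0$ almost surely. But $s=Zw$ has a density, a contradiction. $\square$

## C Proofs for the Construction of Traps

### C.1 Lemmas Needed for Proposition 2

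The first lemma is a version of the standard fact that stochastic approximation remains near an attractor with high probability [11].

**Lemma 4.** *Let Assumption 1 hold, $d\ge m+2$, and let $F$ be continuously differentiable. Let $V$ be a coercive $C^\infty$ function and $\delta>0$. Suppose*
$$\langle\nabla V(x),v(\nabla F(x))\rangle>0\qquad\text{whenever }\delta/2\le V(x)\le\delta.$$
*Then there is $C$ such that, whenever $V(x_1)\le\delta/2$, all iterates satisfy $V(x_k)<\delta$ with probability at least $1-C\sum_k\eta_k^3$.*

*Proof.* Compose $V$ with a smooth nondecreasing function that is the identity below $2\delta$ and constant above $3\delta$. We may then assume that $V$ is constant outside a compact set. Put $Y=\max\{V-\delta/2,0\}$. The Hessian of $Y^3$ is Lipschitz and has norm at most $CY$.

By compactness and continuity of $v$, the inner product in the hypothesis is at least some $a>0$ on the shell $\{\delta/2\le V\le\delta\}$. The third moment of $M(\nabla F(x)+\Xi)$ is bounded on $\{V\le\delta\}$. If $V(x_k)<\delta$, Taylor's theorem gives
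$$\mathbb E[Y(x_{k+1})^3\mid x_k]\le Y(x_k)^3-3a\eta_kY(x_k)^2+C\eta_k^2Y(x_k)+C\eta_k^3.$$
Maximizing the two middle terms over $Y(x_k)$ bounds the right side by $Y(x_k)^3+C'\eta_k^3$.

Stop the process when $V\ge\delta$ for the first time. Initially $Y=0$, and at that time $Y\ge\delta/2$. The probability of ever stopping is therefore at most $(2/\delta)^3C'\sum_k\eta_k^3$. $\square$

The second lemma embeds the classical Rayleigh–van der Pol oscillator in a gradient flow with feedback.

**Lemma 5.** *Let $T\subset\mathbb R^d$ be a subspace of codimension at least three, and let $K\ne0$ be a $d\times d$ matrix with range in $T$. There are $C^\infty$ functions $g,h,V$ and $\delta>0$ such that:*

1. *The Hessians of $g+th$, for $|t|\le1$, lie between two fixed positive multiples of the identity.*
2. *$V$ is coercive, $\min V=0$, and $\langle\nabla V,\nabla g+K\nabla h\rangle>0$ on $\{0<V\le\delta\}$.*
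3. *$\nabla g\notin T$ on $\{V\le\delta\}$.*

*Proof.* **Coordinates.** The matrix $K$ is nonzero and singular, so some unit vector $q_0$ is not an eigenvector. Write $Kq_0=\chi_0q_0+\chi_1q_1$, with $\chi_1>0$ and a unit vector $q_1\perp q_0$. Choose orthonormal $q_2,q_3$ perpendicular to both $T$ and $q_0$. They are perpendicular to $q_1$ because $Kq_0\in T$.

Complete these vectors to an orthonormal basis $q_0,\dots,q_{d-1}$, with coordinates $z_0,\dots,z_{d-1}$. Define the following functions of $(z_1,\dots,z_{d-1})$:
$$p=z_2,\qquad r=z_1-z_2,\qquad\rho=p^2+r^2-1,\qquad\zeta=z_3-\tfrac15(6p+2r),$$
$$Q=\tfrac12z_1^2+\tfrac12(z_1-z_2)^2+(z_1-z_3)^2+\tfrac12\sum_{j\ge4}z_j^2,$$
$$W=\rho^2(1+p^2+r^2+pr)+\zeta^2+\sum_{j\ge4}z_j^2,\qquad N^2=\rho^2+\zeta^2+\sum_{j\ge4}z_j^2.$$
The quadratic form $Q$ is positive definite. The function $W\ge N^2$ is coercive and vanishes exactly on an ellipse.

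**The functions.** Choose a compactly supported $C^\infty$ function $\varphi(z_1,\dots,z_{d-1})$ such that
$$\chi_1\varphi=p-r+r\rho-\partial_1Q\qquad\text{on }\{W\le1\}.$$
Let $B$ bound $|\varphi|$, $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|$. For constants $\kappa,\Lambda>0$, set
$$h=\kappa\sin(z_0/\kappa)\,\varphi,\qquad g=\tfrac\Lambda2z_0^2+Q-\chi_0h.$$
On a vector $aq_0+y$ with $y\perp q_0$, the Hessian form of $h$ has absolute value at most $2B(a^2/\kappa+\kappa\|y\|^2)$. Choose $\kappa$, and then $\Lambda$, so that
$$2B(1+|\chi_0|)\kappa\le\tfrac12\lambda_{\min}(\nabla^2Q),\qquad\Lambda\ge1+2B(1+|\chi_0|)/\kappa+B\|K\|.$$
This proves property 1.

**The flow.** Consider $\dot z=-(\nabla g+K\nabla h)$. Direct substitution gives
$$-\dot z=\Lambda z_0q_0+\nabla Q+\chi_1\cos(z_0/\kappa)\varphi\,q_1+\kappa\sin(z_0/\kappa)(K-\chi_0I)\nabla\varphi.$$
Since $\nabla\varphi\perp q_0$, the choice of $\Lambda$ gives $z_0\dot z_0\le-z_0^2$. The other components of $\dot z$ differ from their values at $z_0=0$ by at most $C|z_0|$.

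When $z_0=0$ and $W\le1$, we have
$$\dot z_1=r-p-r\rho,\qquad\dot z_2=z_1-z_2,\qquad\dot z_3=2(z_1-z_3),\qquad\dot z_j=-z_j\ \ (j\ge4).$$
Consequently,
$$\dot p=r,\qquad\dot r=-p-r\rho,\qquad\dot\rho=-2r^2\rho,\qquad\dot\zeta=-2\zeta+\tfrac25r\rho.$$
If also $W\le1/100$, then $|\rho|\le1/10$ and $|r|\le5/4$. Hence
$$\begin{aligned}\frac d{dt}\big[\rho^2(1+p^2+r^2+pr)\big]&=\rho^2\big[-4r^2(1+p^2+r^2+pr)+r^2-p^2-\rho(2r^2+pr)\big]\\&\le-\rho^2(1+\rho)(1-3|\rho|)\le-\tfrac12\rho^2,\end{aligned}$$
and
$$\frac d{dt}\zeta^2\le-4\zeta^2+|\rho\zeta|\le-3\zeta^2+\tfrac14\rho^2.$$
Thus $\dot W\le-N^2/4$ when $z_0=0$ and $W\le1/100$.

On $\{W\le1/100\}$ we have $\|\nabla W\|\le CN$. For general $z_0$ there is therefore a constant $C_1$ such that, on this set,
$$\dot W\le-\tfrac14N^2+C_1N|z_0|\le-\tfrac18N^2+2C_1^2z_0^2.$$
Put $V=W+(C_1^2+1)z_0^2$. Then $\dot V\le-N^2/8-2z_0^2$ on $\{V\le1/100\}$. This proves property 2 for every $\delta\le1/100$.

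**Avoiding $T$.** On $\{V=0\}$,
$$\langle\nabla g,q_2\rangle=-r,\qquad\langle\nabla g,q_3\rangle=\tfrac15(2p-6r).$$
These cannot both vanish, because $p^2+r^2=1$. By compactness, the two inner products cannot both vanish on $\{V\le\delta\}$ for small $\delta$. As $q_2,q_3\perp T$, property 3 follows. $\square$

### C.2 Proof of Proposition 2

It suffices to find a smooth strongly convex $F$ and a pair $V,\delta$ as in Lemma 4, with $\min V=0$ and $\nu>0$ on $\{V\le\delta\}$. We then take $O=\{V<\delta/2\}$ and let $\gamma$ be the minimum of the continuous function $\nu$ on $\{V\le\delta\}$.

**Case 1: $c(J)\notin\operatorname{conv}J$ for some $J$.** After subtracting $c(J)\mathbf 1^\top$, we have $v(J)=0$ and $0\notin\operatorname{conv}J$. Let
$$f^i(x)=\tfrac12\|x\|^2+\langle J\mathbf 1_i,x\rangle,\qquad V(x)=\|x\|^2.$$
Then $\nabla F(x)=J+x\mathbf 1^\top$, and Lemma 1 gives $\langle x,v(\nabla F(x))\rangle\ge\mu(J)\|x\|^2$. Since $\nu(0)>0$, every sufficiently small $\delta$ works.

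**Case 2: $c(J)\in\operatorname{conv}J$ for all $J$.** On $\Omega$ there are unique weights $w(J)\in S_m$ with $c(J)=Jw(J)$. They are given by
$$w(J)=u+U(JU)^+(c(J)-Ju),$$
where $+$ denotes the pseudoinverse. By Lemma 2 they are differentiable, and by (3) they are unchanged by adding $y\mathbf 1^\top$ to $J$.

If $Dw$ vanished on the connected set $\Omega$, then $w(J)$ would equal a constant $w$. We would have $v(J)=0$ for all $J\in\Omega$ with $Jw=0$. These matrices are dense in $\{J:Jw=0\}$, so the noise would be balanced. Hence $Dw(J_0)\ne0$ for some $J_0\in\Omega$.

Translate $J_0$ so that $c(J_0)=0$, and put $w_0=w(J_0)$. Since $J_0w_0=0$, the column space of $J_0$ is $T=T(J_0)$. Its codimension is $d-m+1\ge3$. Lemma 2 gives
$$Dv(J_0)[E]=P\big(Ew_0+J_0Dw(J_0)[E]\big).$$
The linear map $E\mapsto J_0Dw(J_0)[E]$ is nonzero, because $Dw$ takes values in $\mathbf 1^\perp$, where $J_0$ is injective. It vanishes on all matrices $y\mathbf 1^\top$. Since $\mathbb R^m=\mathbb R\mathbf 1\oplus w_0^\perp$, there is $t\perp w_0$ with $\max_i|t_i|\le1$ for which
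$$K_0y:=J_0Dw(J_0)[yt^\top]$$
defines a nonzero matrix. Its range lies in $T$, and
$$Dv(J_0)[y\mathbf 1^\top+y't^\top]=P(y+K_0y').\tag{7}$$

Apply Lemma 5 to the matrix $K=P^{1/2}K_0P^{-1/2}$ and the subspace $P^{1/2}T$. Write $z=P^{-1/2}x$, and for $\varepsilon>0$ define
$$f^i(x)=\langle J_0\mathbf 1_i,x\rangle+\varepsilon\big(g(z)+t_ih(z)\big).$$
These objectives are smooth strongly convex by property 1. Their gradient matrix is $J_0+\varepsilon E(z)$, where
$$E(z)=P^{-1/2}\big(\nabla g(z)\mathbf 1^\top+\nabla h(z)t^\top\big).$$
By (7), uniformly on $\{V(z)\le\delta\}$,
$$\big\langle\nabla_x[V(P^{-1/2}x)],v(\nabla F(x))\big\rangle=\varepsilon\langle\nabla V,\nabla g+K\nabla h\rangle(z)+o(\varepsilon).$$
By property 2, the function $x\mapsto V(P^{-1/2}x)$ satisfies the hypothesis of Lemma 4 for all small $\varepsilon$.

It remains to show that $\nu>0$ on $\{V(z)\le\delta\}$ for all small $\varepsilon$. Otherwise there are $\varepsilon_n\downarrow0$, points $z^{(n)}\to z$ in this set, and weights $\lambda_n\to\lambda$ in $S_m$ such that
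$$\big(J_0+\varepsilon_nE(z^{(n)})\big)\lambda_n=0.$$
In the limit $J_0\lambda=0$, so $\lambda=w_0$ by affine independence. The same equation shows that $E(z^{(n)})\lambda_n\in T$. Hence $E(z)w_0=P^{-1/2}\nabla g(z)\in T$, contradicting property 3. $\square$

### C.3 Proof of Corollary 1

For (a), replace $F$ by $x\mapsto RF(x/R)$. The rescaled iterates $x_k/R$ follow (2) for $F$ with step sizes $\eta_k/R$, and the value of $\nu$ is preserved. The escape probability is at most $CR^{-3}\sum_k\eta_k^3$, which is below $\epsilon$ for large $R$.

For (b), the batch noise has the law of $\Xi/\sqrt b$. Use the objectives $x\mapsto F(\sqrt b\,x)/b$, which have the same curvature bounds as $F$. Since $M$ is positively homogeneous, $\sqrt b\,x_k$ follows (2) for $F$ and $\Xi$ with the same step sizes. The value of $\nu$ is divided by $\sqrt b$. $\square$

## D Proofs for Convergence under Balanced Noise

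### D.1 Proof of Theorem 2

Balance gives $c(J)=Jw$. By (3), $\langle Jw,v(J)\rangle\ge\mu(J)\|Jw\|^2$. Also $\|M(G)\|\le\|Gw\|$. Smoothness therefore gives
$$\mathbb E[f_w(x_{k+1})\mid x_k]\le f_w(x_k)-\eta_k\mu(\nabla F(x_k))\|\nabla f_w(x_k)\|^2+\frac{L\eta_k^2}2\big(\|\nabla f_w(x_k)\|^2+\sigma^2\big).\tag{8}$$

For (b), let $\mu_H$ be the minimum of $\mu$ over matrices whose columns have norm at most $H$. Take expectations in (8), sum over $k$, and use $\nu\le\|\nabla f_w\|\le H$.

For (a), we use the Robbins–Siegmund theorem [14]. It states that if nonnegative adapted sequences $Y_k,B_k$ satisfy
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le(1+a_k)Y_k-B_k+a'_k$$
with summable constants $a_k,a'_k\ge0$, then almost surely $Y_k$ converges and $\sum_kB_k<\infty$.

Apply it to (8) with $Y_k=f_w(x_k)-\min f_w$, using $\|\nabla f_w(x_k)\|^2\le2LY_k$. Almost surely $Y_k$ converges, so the path is bounded and $\mu(\nabla F(x_k))$ is bounded away from zero along it. Hence $\sum_k\eta_k\|\nabla f_w(x_k)\|^2<\infty$, and so $\liminf_k\|\nabla f_w(x_k)\|=0$. By strong convexity, $Y_k\to0$ and $x_k$ converges to the minimizer. $\square$

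### D.2 Proof of Theorem 3

**(a)** A matrix with $Ju=0$ has the form $J=(a,-a)$. The map $M$ is odd and is unchanged by swapping columns. The assumed symmetry gives
$$v(J)=\mathbb EM(a-\xi^2,-a-\xi^1)=-\mathbb EM(a+\xi^1,-a+\xi^2)=-v(J).$$

**(b)** Exchangeable centered Gaussian noise satisfies the condition in (a). Conversely, suppose Gaussian noise is balanced at $w$. By Section B.1, $w_1,w_2>0$. Put $s=\Xi w$ and $\Delta=\xi^1-\xi^2$. Lemma 3 with $e=(1,-1)$ gives
$$\Psi(a):=\mathbb E\big[[\tau(D)]_{-w_1}^{w_2}D\big]=0\qquad\text{for all }a,\text{ where }D=a+\Delta.$$

We first show that $s$ and $\Delta$ are independent. Let $a=Rn$ with $\|n\|=1$, and put $\Pi=I-nn^\top$ and $\Gamma=\mathbb E\Delta s^\top$. The integrand of $\Psi$ has norm at most $\|s\|$, so the event $\|\Xi\|>\sqrt R$ contributes $o(1/R)$. On its complement, for large $R$, the projection is inactive and the integrand is $-DD^\top s/\|D\|^2$. There we have
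$$\frac{DD^\top}{\|D\|^2}=nn^\top+\frac{n\Delta^\top\Pi+\Pi\Delta n^\top}R+O\Big(\frac{\|\Delta\|^2}{R^2}\Big).$$
Since $\mathbb Es=0$,
$$0=-\lim_{R\to\infty}R\,\Psi(Rn)=n\operatorname{tr}(\Pi\Gamma)+\Pi\Gamma n.$$
The two terms are orthogonal, so both vanish. The second shows that every $n$ is an eigenvector of $\Gamma$, so $\Gamma$ is a multiple of the identity. The first then gives $\Gamma=0$, because $d\ge2$. Being jointly Gaussian, $s$ and $\Delta$ are independent.

Next we show that $w_1=w_2$. For fixed $D\ne0$, the variable $\tau(D)$ is a nondegenerate centered Gaussian, and
$$\theta(D):=\mathbb E_s[\tau(D)]_{-w_1}^{w_2}=\int_{w_1}^{w_2}\mathbb P(\tau(D)>t)\,dt.$$
Thus $\theta$ is even and has the sign of $w_2-w_1$ everywhere. Let $\phi$ be the density of $\Delta$ and $S$ its covariance. By independence and the substitution $D\mapsto-D$,
$$0=\langle S^{-1}a,\Psi(a)\rangle=\frac12\int\theta(D)\,\langle S^{-1}a,D\rangle\,\big(\phi(D-a)-\phi(D+a)\big)\,dD.$$
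For $a\ne0$, the last two factors have the same sign and are nonzero almost everywhere. Hence $w_1=w_2=\frac12$.

Finally, $\Gamma=0$ now reads $\Sigma_{11}-\Sigma_{22}+\Sigma_{12}-\Sigma_{21}=0$. Its symmetric and antisymmetric parts are the two claimed equalities. $\square$

### D.3 Proof of Proposition 3

The proofs of Lemma 1 and Theorem 2 apply to any compact convex weight set in $\{\lambda:\mathbf 1^\top\lambda=1\}$ that contains $w$. It therefore suffices to show that $\mathbb EM_{\mathcal W}(J+\Xi)=0$ whenever $Ju=0$.

The matrix $I-2u\mathbf 1^\top$ is orthogonal, so right multiplication by it preserves the law of $\Xi$. It also fixes $J$. Hence $G=J+\Xi$ and $G'=G(I-2u\mathbf 1^\top)$ have the same law.

For $\lambda\in\mathcal W$ we have $G'\lambda=-G(2u-\lambda)$, and $\lambda\mapsto2u-\lambda$ maps $\mathcal W$ onto itself. Thus $M_{\mathcal W}(G')=-M_{\mathcal W}(G)$, and the expectation is zero. $\square$
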